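\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Self-Stabilizing Synchronization of Dense Pulse-Coupled Oscillator Networks Under Byzantine Attacks and Adversarial Delays Takes Time Exponential in $M^2/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pulse-coupled oscillators (PCOs) communicate through anonymous, content-free pulses. They are known to withstand a linear number of Byzantine attackers when they are started together and pulses arrive instantly. In this paper, we determine how long synchronization takes without these two assumptions. We consider $N$ oscillators of identical frequency, $M$ of them attackers, that start from an arbitrary configuration and emit pulses at least $\epsilon$ seconds apart, with delays chosen by the adversary in $[0,\delta]$. We first prove a lower bound for every mechanism, including randomized ones with unlimited memory. In an all-to-all network with $M\le N/2$ and $0<\delta\le\epsilon$, attackers that only broadcast can postpone synchronization for a time exponential in $\min\{M^2/N,\,M\delta/\epsilon\}$. We then propose a randomized mechanism for networks whose minimum indegree $d$ satisfies $2d-N\ge 3M+\gamma N$, for any fixed $\gamma>0$. It reaches precision $O(\epsilon+\delta)$ in expected time $N^{O(1)}e^{O(M^2/N)}$ and preserves the free-running period. For fixed timing parameters and a period that is long compared with $\epsilon+\delta$, the two exponents agree up to a constant factor. This holds on all-to-all networks, and on all of the above networks if attackers can address receivers individually. In these settings, synchronization in polynomial time is possible if and only if $M=O(\sqrt{N\log N})$.
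\end{abstract}

\begin{IEEEkeywords}
Pulse-Coupled Oscillators, Self-Stabilization, Byzantine Attacks, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}

Pulse-coupled oscillators (PCOs) were introduced as models of biological rhythms \cite{mirollo} and are now studied as a means of keeping time in wireless networks. A pulse has no payload and no sender address. This makes it cheap, and it leaves an attacker nothing to falsify except timing. Pulses have accordingly been found more robust than packets against a faulty node \cite{tyrrell}, and several attack-resilient mechanisms have been built on them \cite{wang_general,wang_global,yan}.

Wang and Wang \cite{wang_global} considered attackers that are limited only by the bit rate of the channel, which forces consecutive pulses to be $\epsilon$ seconds apart. They showed that a network of $N$ oscillators with degree $d$ synchronizes from arbitrary phases within one and a half periods, in the presence of $M<d-\lfloor 2N/3\rfloor$ such attackers. Their analysis assumes that pulses arrive without delay and that all legitimate oscillators are switched on at the same instant. They left the removal of the second assumption as future work.

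When receivers can identify senders, neither assumption is needed. Synchronization from an arbitrary state, called self-stabilization, is then possible in all-to-all networks with $M<N/3$ and adversarial bounded delays. The first solution took exponential time \cite{dolev_welch}, but later ones take time $O(M)$, or polylogarithmic time with randomization and private channels \cite{fatal,lenzen}. For anonymous pulses with adversarial delays, Yu \emph{et al.} \cite{yu} proposed a randomized scheme that tolerates $O(\sqrt N)$ attackers. It is natural to ask whether a better design can make anonymous pulses as resilient as packets. The known lower bound does not answer this. It is linear in $M$ and concerns deterministic finite-state protocols \cite{rybicki}.

\begin{table*}[t]
\centering
\caption{Comparison of synchronization results under Byzantine attacks (timing parameters and $\gamma$ fixed).}
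\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
Approach & Arbitrary state & Delays & Drift & Anonymous pulses & Attackers & Time\\ \hline
\cite{wang_global} & $\times$ & $\times$ & $\times$ & $\surd$ & $M<d-\lfloor 2N/3\rfloor$ & $3T/2$\\ \hline
\cite{lenzen} & $\surd$ & $\surd$ & $\surd$ & $\times$ & $M<N/3$ & $O(M)$, deterministic\\ \hline
\cite{yu} & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $M=O(\sqrt N)$ & $O(1)$ observing windows\\ \hline
This paper & $\surd$ & $\surd$ & $\times$ & $\surd$ & $3M\le 2d-N-\gamma N$ & $N^{O(1)}e^{O(M^2/N)}$, with a lower bound\\ \hline
\end{tabular}
\end{table*}

In this paper, we show that the answer is negative and determine the order of the exponent. Table~\ref{tab} compares the settings. Our contributions are as follows: 1) In all-to-all networks with $M\le N/2$ and adversarial delays in $[0,\delta]$, $0<\delta\le\epsilon$, \emph{every} mechanism needs time exponential in $\min\{M^2/N,\,M\delta/\epsilon\}$ from its worst initial configuration. The attackers need only broadcast, as in \cite{wang_global}; 2) For attackers that can address receivers individually, a corresponding bound holds on every topology, in terms of the number of attackers in each neighborhood; 3) For identical frequencies and $2d-N\ge 3M+\gamma N$, a new mechanism achieves precision $O(\epsilon+\delta)$ from every configuration in expected time $N^{O(1)}e^{O(M^2/N)}$. Together these give the threshold $\sqrt{N\log N}$ for polynomial time (Corollary~\ref{cor}). In particular, for fixed $\delta>0$, a constant fraction of attackers costs exponential time with anonymous pulses and only linear time with identified senders. To our knowledge, this is the first superpolynomial lower bound on the time of randomized self-stabilizing pulse synchronization.

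The attack does not try to mislead the oscillators. It deprives them of information. We look for a rate $r$ such that oscillators listening to a metronome of rate $r$ jointly emit slightly fewer than $r$ pulses per second. The attackers supply the remainder and absorb the random fluctuations, and the delays rearrange the total traffic into the metronome. The oscillators then evolve independently of one another until a large deviation occurs.

Several ingredients have precedents. The rate $r$ is an analogue, for arbitrary programs, of the asynchronous state in mean-field models of neurons \cite{abbott}. Oscillators driven by a constant input appear in an attack-free lower bound for the beeping model \cite{feldmann}. The competition between $M$ faults and fluctuations of size $\sqrt N$ goes back to Ben-Or \cite{benor}. It underlies the scheme in \cite{yu} and the lower bounds for agreement in \cite{barjoseph,lewko}. The exponential bound in \cite{lewko} uses asynchrony and an adversary that repeatedly resets processors, neither of which is available here. Our mechanism uses the two-threshold relay of Srikanth and Toueg \cite{srikanth}, and it waits for a favorable random event, as in \cite{dolev_welch,fatal}.

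Sec.~II and Sec.~III give the network and attacker models. Sec.~IV proves the lower bound, and Sec.~V extends it to general topologies. Sec.~VI presents the new mechanism, which is analyzed in Sec.~VII.

\section{Preliminaries}

We consider $N$ oscillators on a directed graph without self-loops. Oscillator $i$ hears the oscillators in a set $\mathcal N_i$. Its indegree is $d_i^-=|\mathcal N_i|$, and $d\triangleq\min_i d_i^-$. The set of legitimate oscillators is $\mathcal L$. All clocks run at the same rate. We measure phases in seconds, so the phase $\phi_i$ lies on the circle $\mathbb R/T\mathbb Z$, where $T$ is the free-running period.

A pulse emitted at time $t$ reaches each of its receivers at some time in $[t,t+\delta]$, where $\delta>0$. A legitimate oscillator sends each pulse to all of its out-neighbors, and its pulses are at least $\epsilon$ apart. A receiver learns the arrival times and nothing else. As in \cite{wang_global,yu}, simultaneous arrivals are counted with multiplicity.

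A \emph{mechanism} assigns a program to each oscillator. From the current state, the subsequent arrivals, and fresh private randomness, the program causally determines the firing times, a piecewise continuous phase, and the later states. Programs have no access to absolute time, so any clock reading is part of the state. There are no further restrictions. State spaces may be infinite, firing need not be tied to the phase, and programs may differ between oscillators and depend on the graph and on all parameters.

A \emph{configuration} consists of the states of the legitimate oscillators and the pulses in transit. The latter are at most $\delta$ old and respect the separation $\epsilon$. As usual in self-stabilization \cite{lenzen}, the initial configuration is arbitrary.

\emph{Definition 1 (Synchronization)}: The network is \emph{$\sigma$-synchronized} on a time interval if there is a constant $t^*$ such that, throughout the interval, every legitimate phase $\phi_i(t)$ is within $\sigma$ of $t-t^*$ on the circle. The \emph{synchronization time} with precision $\sigma$ is the infimum of all $t\ge0$ such that the network is $\sigma$-synchronized on $[t,\infty)$.

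Phase synchronization in the sense of \cite{wang_global} has $\sigma=0$. Our lower bounds apply even to precision $T/8$ held for half a period.

We use two standard inequalities \cite{hoeffding,boucheron}. Let $X$ be a sum of at most $n$ independent $[0,1]$-valued variables, and let $\nu=\mathbb EX$. Then each of $\Pr(X\ge\nu+x)$ and $\Pr(X\le\nu-x)$ is at most $e^{-2x^2/n}$ (Hoeffding) and at most $e^{-x^2/(2\nu+2x/3)}$ (Bernstein). Hoeffding's bound also holds for sampling without replacement.

\section{Attacker Model}

An adversary compromises a fixed set of at most $M$ oscillators. It also chooses the initial configuration and, as in \cite{lenzen,yu}, the delay of each pulse on each link. We distinguish two kinds of attackers.

\emph{Broadcast Attacker}: it fires at arbitrary instants at least $\epsilon$ apart, and every pulse goes to all of its out-neighbors.

\emph{Directional Attacker}: it may send a different pulse train on each outgoing link, with pulses at least $\epsilon$ apart on each link.

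The first kind is the attacker of \cite{wang_global}, and it is a special case of the second.

\begin{Remark}
In the lower bounds, the adversary observes only the firing times of legitimate oscillators once the execution has begun, and each attacker leaves at least $2\epsilon$ between pulses on a link. In the upper bound, the adversary may know the whole past, including all internal states. It cannot foresee random draws.
\end{Remark}

\section{A Lower Bound for All Pulse-Based Mechanisms}

In this section and the next we assume $\delta\le\epsilon$. If $\delta>\epsilon$, the results apply with $\delta$ replaced by $\epsilon$, since the adversary need not use the longer delays.

Fix a mechanism and a time $S\ge 0$. Let $\Lambda$ be the least multiple of $\epsilon$ that is at least $S+T+\epsilon$. Put $J=\lceil 32\epsilon/\delta\rceil$ and $g=\epsilon/J$, so that $J\le33\epsilon/\delta$ and $g\le\delta/32$. We divide $(0,\Lambda]$ into \emph{cells} $(\ell g,(\ell+1)g]$ and call a union of consecutive cells a \emph{block}.

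We first show that attackers can make independent traffic of constant mean rate almost perfectly regular.

\begin{Lemma}\label{smooth}
Consider at most $n$ independent random pulse trains on $(0,\Lambda]$, each with separation at least $\epsilon$. Let $H(I)$ be their total number of pulses in $I$. Suppose that, for some $h\ge0$, every block $I$ satisfies $\big|\mathbb EH(I)-h|I|\big|\le1$. Let $m\ge128\epsilon/\delta$ be an integer, and put
\[
r=h+\frac{m}{4\epsilon},\qquad \lambda=\min\Big\{\frac{m^2}{n},\frac{m\delta}{\epsilon}\Big\}.
\]
Then $m$ attackers that observe only the past can add pulses so that the total number $A(t)$ of pulses emitted in $(0,t]$ satisfies
\begin{equation}\label{track}
|A(t)-rt|\le r\delta/4\quad\text{for all }t\in[0,\Lambda],
\end{equation}
except with probability at most $2178\,\Lambda\epsilon\delta^{-2}e^{-\lambda/450}$.
\end{Lemma}

\begin{proof}
Write $\mu=m/(2\epsilon)$ and $\beta=r\delta$. Then $r=h+\mu/2$ and $\beta\ge\mu\delta/2\ge32$.

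First, we bound the fluctuations of $H$. On a block of length at most $\epsilon$, each train contributes $0$ or $1$. If $|I|=\epsilon$, Hoeffding's inequality with $x=m/8$ gives
\begin{equation}\label{long}
\big|H(I)-h|I|\big|\le m/4=\mu|I|/2,
\end{equation}
except with probability $2e^{-m^2/(32n)}$.

If $|I|<\epsilon$, we apply Bernstein's inequality with $x=\mu|I|/2+\beta/32\ge1$. We have $x\ge\mu\delta/64$, and the inequality of arithmetic and geometric means gives $x^2\ge\mu|I|\beta/16\ge\mu\delta h|I|/16$. Since the mean $\nu$ is at most $h|I|+1$,
\[
\frac{2\nu+2x/3}{x^2}\le\frac{2h|I|+3x}{x^2}\le\frac{32+192}{\mu\delta}=\frac{448\epsilon}{m\delta}.
\]
Hence, except with probability $2e^{-m\delta/(448\epsilon)}$,
\begin{equation}\label{short}
\big|H(I)-h|I|\big|\le x+1\le\mu|I|/2+\beta/16.
\end{equation}

There are at most $J\Lambda/g\le1089\,\Lambda\epsilon\delta^{-2}$ blocks of length at most $\epsilon$. So (\ref{long}) and (\ref{short}) hold for all of them, except with the stated probability. Assume from now on that they do.

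Any block splits into blocks of length $\epsilon$ and at most one shorter block. The outer inequality of (\ref{short}) therefore holds for all blocks. Any interval $I\subset(0,\Lambda]$ lies between two blocks, the inner one possibly empty, whose lengths are within $2g$ of $|I|$. Since $2rg\le\beta/16$, we obtain
\begin{equation}\label{all}
(r-\mu)|I|-\beta/8\le H(I)\le r|I|+\beta/8.
\end{equation}

Next, we describe the attack. The instants $1/\mu,2/\mu,\dots$ are assigned to the attackers in rotation, so the turns of one attacker are $2\epsilon$ apart. At its turn $s$, an attacker fires if and only if $A(s^-)<rs$.

Fix $t$. If no attack pulse occurs in $(0,t]$, then $A(t)\le rt+\beta/8$. Otherwise, let $s$ be the time of the last one. By (\ref{all}),
\[
A(t)=A(s^-)+1+H([s,t])\le rt+1+\beta/8.
\]
Now let $s$ be the last unused turn in $(0,t]$, or $s=0$ if there is none. Then $A(s)\ge rs$, and all later turns up to $t$ are used. By (\ref{all}),
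\[
A(t)\ge rs+H((s,t])+\mu(t-s)-1\ge rt-1-\beta/8.
\]
As $1+\beta/8\le\beta/4$, this proves (\ref{track}).
\end{proof}

To use Lemma~\ref{smooth}, we need runs of an arbitrary program that are nearly stationary and whose firing rate depends continuously on the input rate. We obtain both properties by randomizing.

For $\rho>1/\epsilon$, start oscillator $i$ alone in some fixed state and give it one input pulse at each \emph{beat} $1/\rho,2/\rho,\dots$. We call this a \emph{plain} run. In a \emph{corrected} run, the first beat strictly after each firing of $i$ is omitted. The correction will account for the fact that $i$ does not hear itself.

For $r\ge2/\epsilon$, an \emph{$r$-sample} of either kind is defined as follows. Round $r$ at random to one of the two adjacent multiples $\rho$ of $1/\Lambda$, so that $\mathbb E\rho=r$. Independently draw $U$ uniformly from $[0,L]$, where $L=3N\Lambda^2/g$. The sample is the part of the run with rate $\rho$ between $U$ and $U+\Lambda$, shifted to $[0,\Lambda]$. Let $B_i(t)$ and $H_i(t)$ be its numbers of inputs and of firings in $(0,t]$.

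\begin{Lemma}\label{sample}
Samples of either kind have the following properties.
\begin{enumerate}
\item[a)] A plain sample has $|B_i(t)-rt|\le2$. A corrected sample has $|B_i(t)-rt+H_i(t)|\le3$.
\item[b)] There is a continuous function $h_i(r)$ with values in $[0,1/g]$ such that the expected number of firings in any block $I$ is within $1/N$ of $h_i(r)|I|$.
\item[c)] Let $N-M$ oscillators follow independent samples, with any rates. The probability that they are $T/8$-synchronized on a given interval $[t,t+T/2]\subset[0,\Lambda]$ is at most $8(2/3)^{N-M}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The number of beats in $(0,t]$ is within $1$ of $\rho t$, and $|\rho-r|t\le1$. Beats are less than $\epsilon$ apart, so distinct firings cancel distinct beats. The number of omitted beats in $(0,t]$ is thus within $1$ of $H_i(t)$. This proves a).

For $s,s'\in[0,\Lambda]$, the laws of $U+s$ and $U+s'$ differ by at most $\Lambda/L=g/(3N\Lambda)$ in total variation. The probabilities of firing in two different cells therefore differ by at most this amount. Let $gh_i(r)$ be the probability of firing in the first cell. Because of the random rounding, $h_i$ is the linear interpolation of its values at the multiples of $1/\Lambda$, so it is continuous. Summing over at most $\Lambda/g$ cells proves b).

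Under the event in c), some arc $\mathcal A$ of radius $3T/16$, centered at one of the eight multiples of $T/8$, contains all phases at time $t$, and the opposite arc $\mathcal A'$ contains all phases at time $t+T/2$. Fix $\mathcal A$, and let $\pi_i$ be the probability that oscillator $i$ meets both conditions. The laws of $\phi_i(t)$ and $\phi_i(t+T/2)$ differ by at most $1/3$. Since the arcs are disjoint,
\[
1\ge\Pr(\phi_i(t)\in\mathcal A)+\Pr(\phi_i(t)\in\mathcal A')\ge2\pi_i-1/3.
\]
Thus $\pi_i\le2/3$, and c) follows from independence.
\end{proof}

We can now prove the main lower bound.

\begin{Theorem}\label{lower}
Consider an all-to-all network of $N$ oscillators with $M\le N/2$ broadcast attackers and $0<\delta\le\epsilon$. Let $\lambda=\min\{M^2/N,\,M\delta/\epsilon\}$. For every mechanism and every $S\ge0$, there are an initial configuration and an attack under which the network is $T/8$-synchronized on $[S,S+T/2]$ with probability at most
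\begin{equation}\label{bound}
2200\,\frac{\epsilon\,(S+T+2\epsilon)}{\delta^2}\,e^{-\lambda/450}.
\end{equation}
Hence the worst-case expected synchronization time with precision $T/8$ is at least
\begin{equation}\label{time}
\frac{\delta^2}{8800\,\epsilon}\,e^{\lambda/450}-T-\epsilon.
\end{equation}
\end{Theorem}

\begin{proof}
We may assume $\lambda\ge128$, since otherwise (\ref{bound}) exceeds $1$. In Part I, we construct an ideal system in which the legitimate oscillators are independent. In Part II, we show that the adversary can make the real network follow it.

\emph{Part I (a self-consistent rate)}: We use corrected samples. Each $h_i$ is continuous, nonnegative, and bounded. By the intermediate value theorem, some $r\ge M/(4\epsilon)$ satisfies
\begin{equation}\label{fix}
r=\frac{M}{4\epsilon}+\sum_{i\in\mathcal L}h_i(r).
\end{equation}
Let the legitimate oscillators follow independent $r$-samples. By Lemma~\ref{sample}b), their pulse trains satisfy the hypothesis of Lemma~\ref{smooth} with $h=\sum_ih_i(r)$, $m=M$, and $n=N$. By (\ref{fix}), the rate in that lemma is this same $r$. Let the attackers fire as in that lemma.

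The number of pulses sent to oscillator $i$ in $(0,t]$ is $A_i(t)=A(t)-H_i(t)$. Put $\beta=r\delta\ge32$ and $n_0=\lfloor\beta/2\rfloor$. Suppose that (\ref{track}) holds, let $t\in[\delta,\Lambda]$, and write $D=rt-H_i(t)$. Oscillator $i$ fires at most once in $(t-\delta,t]$, so
\[
A_i(t-\delta)\le D-3\beta/4+1,\qquad A_i(t^-)\ge D-\beta/4.
\]
Lemma~\ref{sample}a) gives
\[
D-\beta/2-3\le B_i(t)-n_0\le D-\beta/2+4.
\]
Since $\beta/4\ge4$, we conclude that
\begin{equation}\label{queue}
A_i(t-\delta)\le B_i(t)-n_0\le A_i(t^-).
\end{equation}

\emph{Part II (the real network follows the ideal system)}: We identify the initial instant of the real network with time $\delta$ of the ideal system. Each legitimate oscillator starts in the state that its sample has at time $\delta$. Of the pulses sent to $i$ in $(0,\delta]$, the first $B_i(\delta)-n_0$ are discarded and the others are placed in transit. This is possible by (\ref{queue}).

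From then on, the attackers follow the rule of Lemma~\ref{smooth}. The adversary keeps the pulses addressed to $i$ in a queue and delivers the oldest one at each beat of $i$ that is not omitted. This requires only the beat times and the past firing times. By the right inequality in (\ref{queue}), a pulse emitted strictly earlier is available at every such beat. By the left inequality, no pulse waits longer than $\delta$. Should either requirement be about to fail, the adversary abandons the schedule and delivers all pulses at once. The attack is therefore always admissible.

While the schedule is kept, each oscillator receives exactly the input of its sample. Using the same private randomness in both systems, the real execution coincides with the ideal one on $[\delta,\Lambda]$ whenever (\ref{track}) holds. Since $\delta+S+T/2\le\Lambda$, Lemmas~\ref{smooth} and~\ref{sample}c) show that
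\[
2178\,\Lambda\epsilon\delta^{-2}e^{-\lambda/450}+8(2/3)^{N-M}
\]
bounds the probability that (\ref{track}) fails or that the network is synchronized on the interval in question. This is at most (\ref{bound}), because $N-M\ge\lambda$ and $\epsilon\le\Lambda\le S+T+2\epsilon$.

So far the initial configuration is random. By averaging, the bound also holds conditionally on some fixed outcome of the ideal system up to time $\delta$, including the beat times. That outcome determines a single configuration and attack.

Finally, if (\ref{time}) is positive, choose $S$ so that (\ref{bound}) equals $1/2$. The synchronization time is then at least $S$ with probability at least $1/2$, which gives (\ref{time}).
\end{proof}

\begin{Remark}
Identifiers, keys, and codes built from pulse timing do not help. They are permitted by our definition of a mechanism, but during the attack no oscillator's input depends on what any other oscillator does.
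\end{Remark}

\begin{Remark}
The bound is not caused by asking for a fixed period. Suppose, in the spirit of \cite{lenzen}, that oscillators need only output marks in groups of width $\sigma$ that are at most $\Phi$ apart, with consecutive marks of one oscillator more than $4\sigma$ apart. Then, for one of $O(\Phi/\sigma)$ fixed values of $a$, every legitimate oscillator has a mark in $(a,a+2\sigma]$ and none in $(a+2\sigma,a+4\sigma]$. For one oscillator, this event is disjoint from its own shift by $2\sigma$, so it has probability at most $2/3$. The proof then goes through with $T$ replaced by $O(\Phi)$ and the factor $8$ in Lemma~\ref{sample}c) replaced by $O(\Phi/\sigma)$.
\end{Remark}

\section{Extension to General Topologies}

On a general graph, different receivers hear different traffic. Directional attackers can regulate each receiver separately.

\begin{Theorem}\label{general}
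Consider any network with $0<\delta\le\epsilon$, $d\ge1$, and a set of $M\le N/2$ directional attackers, of which $m_i$ belong to $\mathcal N_i$. Let
\[
\lambda=\min_{i\in\mathcal L}\ \min\{m_i^2/d_i^-,\ m_i\delta/\epsilon\}.
\]
Then the conclusions of Theorem~\ref{lower} hold with this $\lambda$, with $2200$ and $8800$ replaced by $2200N$ and $8800N$. Moreover, if $d\ge N/2$ and $M>8\ln N$, the attackers can be placed so that $\lambda\ge\frac1{16}\min\{M^2/N,\,M\delta/\epsilon\}$.
\end{Theorem}

\begin{proof}
Again we may assume $\lambda\ge128$. We use plain samples. Brouwer's fixed point theorem, applied on the box $\prod_{i\in\mathcal L}[m_i/(4\epsilon),\,m_i/(4\epsilon)+N/g]$, gives rates with
\[
r_i=\frac{m_i}{4\epsilon}+\sum_{j\in\mathcal N_i\cap\mathcal L}h_j(r_j),\qquad i\in\mathcal L.
\]
Let each legitimate $i$ follow an independent $r_i$-sample. For each receiver $i$, apply Lemma~\ref{smooth} to its legitimate in-neighbors, with $n=d_i^-$ and with the $m_i$ attackers acting on their links to $i$. By a union bound, except with probability $2178N\Lambda\epsilon\delta^{-2}e^{-\lambda/450}$, the number $A_i(t)$ of pulses sent to each $i$ stays within $r_i\delta/4$ of $r_it$. Then (\ref{queue}) follows as before, with $\beta=r_i\delta$ and $D=r_it$. Part II of the proof of Theorem~\ref{lower} applies without change.

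For the last claim, choose the $M$ attackers uniformly at random. Each $m_i$ has mean at least $M/2$, so $\Pr(m_i<M/4)\le e^{-M/8}<1/N$. Hence some choice has $m_i\ge M/4$ for all $i$.
\end{proof}

\section{A New Pulse-Based Synchronization Mechanism}

We now show that the exponent $M^2/N$ can be attained. From here on, $\delta>0$ is arbitrary, and we assume
\begin{equation}\label{dense}
2d-N\ge3M+\gamma N
\end{equation}
for a constant $\gamma\in(0,1)$. This implies $N\ge3$ and $d-M\ge N/2$. Oscillator $i$ knows $N,d,M,\gamma,T,\epsilon,\delta$, and its own indegree.

The lower bound suggests that unsynchronized oscillators should produce a fluctuation of order $M$, which the attackers can neither imitate nor hide. In our mechanism they switch their firing on and off at random. They count arrivals over a window long enough to make the delays negligible. A large excess starts a burst of pulses, and a count over a short window then aligns the bursts. The parameters are
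\begin{align*}
q&=\lceil\delta/\epsilon\rceil, & k&=\lceil16q/\gamma\rceil,\\
\Delta&=(k+q)\epsilon, & K&=N\lceil(8\Delta+T)/\epsilon\rceil,\\
w&=K\epsilon, & R&=6(N+1)w,\\
P&=T\lceil6R/T\rceil, & p&=\gamma/32,\\
\theta_1&=M+\gamma N/4, & \theta_2&=d-M-\gamma N/4,
\end{align*}
and $\bar M=\max\{M,\lceil\sqrt{2N\ln N}\,\rceil\}\ge3$. Note that $\Delta\le18(\epsilon+\delta)/\gamma$ and $w\ge8N\Delta$.

Let $x_i(t)$ be the number of arrivals at $i$ in $(t-k\epsilon,t]$, divided by $k$. Let $y_i(t)$ be the number of arrivals in $(t-w,t]$, divided by $K$. Each oscillator is either \emph{locked} or \emph{unlocked}, and it may in addition be \emph{bursting}. Rules that apply at the same instant are executed in the order listed.

\noindent\rule{\columnwidth}{0.12em}\\
\emph{New Pulse-Based Synchronization Mechanism (Mechanism 1):}\\
\rule{\columnwidth}{0.1em}
\begin{enumerate}
\item Oscillator $i$ keeps an \emph{anchor} time $a_i$. Its phase is $\phi_i(t)=(t-a_i)\bmod T$.

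\item It has a free-running \emph{tick} every $\epsilon$ seconds. After every $K$th tick it draws a new coin, which equals $1$ with probability $p$ and $0$ otherwise. It fires at a tick if and only if, just before the tick, it is bursting, or it is unlocked and its coin is $1$.

\item If it is still locked at time $a_i+P$, its \emph{alarm} rings and it unlocks. It also unlocks at any time $t\ge a_i+4\Delta$ with $x_i(t)\ge\theta_1$.

\item It is \emph{ready} if its last burst started at least $R$ seconds ago. When ready, it starts a burst and unlocks as soon as one of the following holds:
\begin{enumerate}
\item its alarm rings;
\item $x_i(t)\ge\theta_1$;
\item $y_i(t)\ge p\,d_i^-+3\bar M$.
\end{enumerate}

\item Let the burst start at time $s$. At the first time $o\in[s,s+3w]$ with $x_i(o)\ge\theta_2$, the oscillator \emph{accepts}: it locks, sets $a_i=\max\{s,\,o-\Delta\}$, and ends the burst at $o+\Delta$. If there is no such time, the burst ends at $s+3w$.
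\end{enumerate}
\rule{\columnwidth}{0.12em}

All times are stored as elapsed times with bounded ranges, and an unlocked oscillator stores $t-a_i$ modulo $T$. The initial values are arbitrary within these ranges. The counts $x_i$ and $y_i$ involve only genuine pulses from time $w+\delta$ on. A burst lasts at most $4w$ and a lock lasts at most $P$. Hence every lock in force after time $2P$ was created by rule 5) in a burst that started after time $w+\delta$.

\section{Synchronization in the Presence of Attacks and Delays}

In this section, bursts, alarms, locks, and coins always refer to legitimate oscillators. We first establish three lemmas that hold for all outcomes of the coins.

\begin{Lemma}\label{level}
Let $t\ge w+\delta$ and $i,j\in\mathcal L$.
\begin{enumerate}
\item[a)] If $x_i(t)\ge\theta_2$, then $x_j(t)\ge\theta_1$.
\item[b)] If all legitimate oscillators fire at all of their ticks in $(t-\Delta,t]$, then $x_i(t)\ge\theta_2$.
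\item[c)] If at most $\gamma N/8$ legitimate oscillators fire in $(t-\Delta,t]$, then $x_i(t)<\theta_1$.
\item[d)] If the legitimate in-neighbors of $i$ emit $KF$ pulses in $(t-w,t]$, then $F-1\le y_i(t)\le F+M+1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A pulse counted in $x_i(t)$ was emitted in $(t-k\epsilon-\delta,t]\subset(t-\Delta,t]$. Conversely, every pulse sent to $i$ in $(t-k\epsilon,t-\delta]$ is counted. So any sender contributes at most $k+q$ pulses, and an in-neighbor that fires at all ticks contributes at least $k-q$. Since $qN/k\le\gamma N/16$, we get $x_i(t)\ge d-M-\gamma N/16$ in case b) and $x_i(t)\le M+3\gamma N/16$ in case c).

For a), a legitimate member of $\mathcal N_j$ contributes at most $2q$ more pulses at $i$ than at $j$. There are at most $N-d+M$ other oscillators. Therefore, by (\ref{dense}),
\[
x_i(t)-x_j(t)\le N-d+M+\gamma N/8\le\theta_2-\theta_1.
\]

For d), delays change the count of each legitimate sender by at most $q$, and an attacker contributes at most $K+q$ pulses. The claim follows from $qN\le K$.
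\end{proof}

\begin{Lemma}\label{locks}
After time $2P$, oscillators that are locked at the same time have anchors within $4\Delta$ of each other. Any two alarms after time $2P$ are either at most $4\Delta$ or at least $P-\Delta$ apart.
\end{Lemma}

\begin{proof}
Let $i$ and $j$ be locked at the same time, with acceptance times $o_j\le o_i$. By Lemma~\ref{level}a), $x_j(o_i)\ge\theta_1$. Since $j$ stayed locked, rule 3) gives $o_i<a_j+4\Delta$. Hence $a_i\le o_i<a_j+4\Delta$ and $a_j\le o_i\le a_i+\Delta$.

Now consider alarms at times $t<t'<t+P-\Delta$. The lock that ends at $t'$ was created no later than $t'-P+\Delta<t$. Both locks are thus in force just before $t$, and so $t'-t\le4\Delta$.
\end{proof}

We call a time $t$ \emph{calm} if no burst starts in $(t-R,t)$. At a calm time after $2P$, all legitimate oscillators are ready and all earlier bursts have ended.

\begin{Lemma}\label{closure}
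Let $\tau>2P$ be calm, and suppose that every legitimate oscillator starts a burst in $[\tau,\tau+2w]$. Then the network is $\Delta/2$-synchronized on $[\tau+3w,\infty)$.
\end{Lemma}

\begin{proof}
Let $u$ be the last of these starting times. By Lemma~\ref{level}a) and rule 4b), an acceptance makes every ready oscillator start. So nobody accepts in $[\tau,u)$, and none of these bursts ends before $u+\Delta$. By Lemma~\ref{level}b), all legitimate oscillators accept in $[u,u+\Delta]$. Their new anchors satisfy
\begin{equation}\label{anchors}
\max\{\tau,\,u-\Delta\}\le a_i\le u.
\end{equation}

After $u+2\Delta$, all of them are locked and silent until one unlocks. We claim that none unlocks or starts a new burst before $\tau'=\min_ia_i+P$. Consider the first such event. It cannot occur before $u+3\Delta$, because $a_i+4\Delta\ge u+3\Delta$ and nobody is ready again before $\tau+R$. From $u+3\Delta$ on, Lemma~\ref{level}c) gives $x_i<\theta_1$. From $\tau+R$ on, Lemma~\ref{level}d) gives $y_i\le M+1<3\bar M$. The first event is therefore an alarm, which proves the claim.

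Thus $\tau'$ is calm. Each oscillator starts its next burst no later than $a_i+P\le\tau'+\Delta$, since an earlier unlocking would also start a burst. The hypothesis of the lemma therefore holds at $\tau'$. By (\ref{anchors}), the next anchors lie in $[\min_ia_i+P,\ \max_ia_i+P]$. By induction, all later anchors lie in $[u-\Delta,u]+P\mathbb Z$. Since $P$ is a multiple of $T$, Definition 1 holds with $t^*=u-\Delta/2$.
\end{proof}

\begin{Theorem}\label{upper}
Consider a network that satisfies (\ref{dense}) and contains at most $M$ directional attackers. From every initial configuration and under every attack, Mechanism 1 synchronizes the network with precision $\Delta/2\le9(\epsilon+\delta)/\gamma$ in expected time at most
\[
(T+\epsilon+\delta)\,N^{C}e^{CM^2/N},
\]
where $C$ depends only on $\gamma$.
\end{Theorem}

\begin{proof}
Fix $t_0\ge3P$ and condition on the history up to $t_0$. Let $\tau$ be the first calm time in $[t_0,\infty)$ at which either an alarm rings or no legitimate oscillator is locked. This is a stopping time. Put $t_1=t_0+2w$. In Part I, we show that $\tau\le t_1+2P$ with probability bounded away from zero. In Part II, we bound from below the probability that Lemma~\ref{closure} applies at $\tau$.

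\emph{Part I (the network becomes calm)}: Let $z_j(t)$ be the fraction of the $K$ ticks of $j$ in $(t-w,t]$ at which its coin is $1$, and put
\[
Z_i(t)=\sum_{j\in\mathcal N_i\cap\mathcal L}z_j(t).
\]
Let $V(t)$ be the number of legitimate oscillators whose coin is $1$ at some tick in $(t-\Delta,t]$. For $t\ge t_1$, these quantities depend only on coins drawn after $t_0$, and the adversary has no influence on them. We call the coins \emph{typical} if, for all $t\in[t_1,t_1+2P]$ and all $i\in\mathcal L$,
\begin{equation}\label{typical}
Z_i(t)\le p\,d_i^-+\bar M+1,\qquad V(t)\le\gamma N/8.
\end{equation}

Cover $[t_1,t_1+2P]$ by $O(N^2)$ intervals $[s,s+w/N]$ with $s\ge t_1$. On such an interval, $Z_i(t)\le Z_i(s)+1$. By Hoeffding's inequality, the first condition fails there for a given $i$ with probability at most $e^{-2\bar M^2/N}\le N^{-4}$. The ticks in $(s-\Delta,s+w/N]$ use at most two coins of each oscillator, and $2p=\gamma/16$. So the second condition fails there with probability at most $e^{-\gamma^2N/128}$.

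The coins are therefore typical with probability at least $1/2$ once $N$ exceeds some $N_0(\gamma)$. For smaller $N$, they are typical whenever all of the $O(N^2)$ coins involved are $0$. In both cases the probability is at least a constant $c_\gamma>0$.

Assume that the coins are typical. By (\ref{typical}) and Lemma~\ref{level}c) and d), conditions 4b) and 4c) are false at any $t\in[t_1,t_1+2P]$ such that nobody is bursting during $(t-w,t)$. Indeed, at such a time $y_i(t)\le p\,d_i^-+2\bar M+2$.

Since $5R<P-\Delta$, Lemma~\ref{locks} shows that all alarms in $[t_1,t_1+5R]$ lie within $4\Delta$ of each other. This interval therefore contains an interval $[b,b+2R]$ without alarms. Each oscillator starts at most one burst in $[b,b+R)$. Since $R=6(N+1)w$, there is an interval $[v-6w,v)\subset[b,b+R)$ in which no burst starts. There are two scenarios.

\emph{Scenario a)}: Some burst starts in $[v,t_1+2P]$. Let $t$ be the first such start. Bursts last at most $4w$, so nobody is bursting during $(t-w,t)$, and the start is caused by an alarm. Hence $t>b+2R\ge v+R$. Thus $t$ is calm and $\tau\le t$.

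\emph{Scenario b)}: No burst starts in $[v,t_1+2P]$. Then $t_1+2P$ is calm. All anchors precede $v$, so all locks have ended by $v+P\le t_1+2P$.

In both scenarios, $\tau\le t_1+2P$.

\emph{Part II (a fluctuation starts all bursts)}: Condition on the history up to $\tau$, where $\tau\le t_1+2P$. Consider the first two coins that each legitimate oscillator draws after $\tau$. These are at most $2N$ independent coins, and they govern all ticks in $(\tau+w,\tau+2w]$.

Put $\eta=12\bar M/N$ and $p'=\min\{1,p+\eta\}$. If $p'=1$, let $\mathcal E$ be the event that all of these coins are $1$. Otherwise, let $\mathcal E$ be the event that
\[
Z_i(\tau+2w)\ge p\,d_i^-+4\bar M\quad\text{for all }i\in\mathcal L.
\]

Let $\mathbb Q$ be the law under which these coins equal $1$ with probability $p'$ instead of $p$. If $p'=1$, then $\mathbb Q(\mathcal E)=1$. Otherwise, since $i$ has at least $d_i^--M\ge N/2$ legitimate in-neighbors, the mean of $Z_i(\tau+2w)$ under $\mathbb Q$ is at least
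\[
p(d_i^--M)+\eta N/2\ge p\,d_i^-+5\bar M.
\]
Hoeffding's inequality gives $\mathbb Q(\mathcal E)\ge1-N^{-3}\ge1/2$. Applying the Cauchy--Schwarz inequality to the likelihood ratio, we get
\[
\mathbb Q(\mathcal E)^2\le\Pr(\mathcal E)\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^{2N},
\]
and therefore
\begin{equation}\label{luck}
\Pr(\mathcal E)\ge\tfrac14e^{-4N\eta^2/p}=\tfrac14e^{-576\bar M^2/(pN)}.
\end{equation}

Suppose that $\mathcal E$ occurs but some legitimate $i$ starts no burst in $[\tau,\tau+2w]$. It is ready throughout this interval. By Lemma~\ref{level}a), nobody accepts in the interval, so no new lock is created. By the definition of $\tau$ and Lemma~\ref{locks}, all older locks end by $\tau+4\Delta\le\tau+w$. Every legitimate oscillator therefore fires at each tick in $(\tau+w,\tau+2w]$ at which its coin is $1$.

If $p'=1$, Lemma~\ref{level}b) gives $x_i(\tau+2w)\ge\theta_2\ge\theta_1$. Otherwise, Lemma~\ref{level}d) gives $y_i(\tau+2w)\ge p\,d_i^-+3\bar M$. In either case $i$ starts a burst, which is a contradiction. Hence Lemma~\ref{closure} applies on $\mathcal E$.

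Combining the two parts, whatever the history up to $t_0$, with probability at least $c_\gamma$ times the right side of (\ref{luck}) an event occurs before $t_0+3P$ that guarantees synchronization on $[t_0+3P,\infty)$. Applying this at $t_0=3P,6P,\dots$ bounds the expected synchronization time by
\[
3P\big(1+4c_\gamma^{-1}e^{576\bar M^2/(pN)}\big).
\]
The theorem follows, since $P=O(N^2(T+\Delta))$ and $\bar M^2/N\le M^2/N+O(\ln N)$.
\end{proof}

\begin{Remark}
Theorem~\ref{upper} covers oscillators that are switched on at different times, the case left open in \cite{wang_global}, by taking the last switch-on as the initial instant. It gives precision $\Delta/2$ rather than perfect synchronization. Apart from the margin $\gamma N$, condition (\ref{dense}) is weaker than $M<d-\lfloor2N/3\rfloor$. The lower bounds, in contrast, use arbitrary initial states. They say nothing about oscillators that are switched on in a prescribed state.
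\end{Remark}

\begin{Remark}
Mechanism 1 does not tie firing to the phase, and it may fire often before synchronization. Afterwards each oscillator emits one burst of at most $3(k+q)$ pulses per $P$ seconds, and the attackers cannot change the long-run period.
\end{Remark}

The upper and lower bounds combine as follows.

\begin{Corollary}\label{cor}
Fix $\gamma\in(0,1)$, $\epsilon>0$, $\delta>0$, and $T\ge72(\epsilon+\delta)/\gamma$. For a network satisfying (\ref{dense}), let $S^*$ be the infimum, over all mechanisms, of the worst-case expected synchronization time with precision $T/8$ against $M$ directional attackers. There are constants $c,C>0$, depending only on the fixed parameters, such that
\[
N^{-C}e^{cM^2/N}\le1+S^*/T\le N^{C}e^{CM^2/N}.
\]
On all-to-all networks the same holds for broadcast attackers. In particular, along any sequence of such networks, $S^*$ is bounded by a polynomial in $N$ if and only if $M=O(\sqrt{N\log N})$.
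\end{Corollary}

\begin{proof}
The upper bound is Theorem~\ref{upper}, since $\Delta/2\le T/8$. For the lower bound, (\ref{dense}) gives $d\ge N/2$ and $M\le N/3$. With $\delta'=\min\{\delta,\epsilon\}$, we have
\[
\min\{M^2/N,\,M\delta'/\epsilon\}\ge(\delta'/\epsilon)\,M^2/N.
\]
If $M>8\ln N$, the claim follows from Theorem~\ref{general}, or from Theorem~\ref{lower} for broadcast attackers. If $M\le8\ln N$, the left side is at most $1$ whenever $C\ge8c$.
\end{proof}

\section{Conclusions}

We have determined the order of the exponent in the time that dense PCO networks need to recover from an arbitrary state under Byzantine attacks and adversarial delays. In the setting of Corollary~\ref{cor}, this time is exponential in $M^2/N$, up to polynomial factors. Linear resilience can be achieved with anonymous pulses, but only in exponential time. The square-root resilience in \cite{yu} is thus, up to a factor $\sqrt{\log N}$, the most that a polynomial-time mechanism can offer when the timing parameters are fixed. The results are asymptotic, and we have not tried to optimize the constants.

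Three questions remain open. When $\delta/\epsilon$ is much smaller than $M/N$, our lower bound has exponent of order $M\delta/\epsilon$, which Mechanism 1 is not shown to attain. The lower bounds remain valid if the adversary may also make clocks drift, but our analysis of Mechanism 1 requires identical frequencies. Finally, the attack relies on control of the delays, and we do not know whether the same barrier exists when delays are random.

\end{document}
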